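# Regret of the Sliding-Window UCL Algorithm via Jensen's Inequality

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We revisit the regret bound of Srivastava, Reverdy, and Leonard for the sliding-window upper credible limit (SW-UCL) algorithm in Gaussian multiarmed bandit problems with change points. We give an elementary, self-contained proof of the bound, with its original constants and for every window width. A union bound controls underestimation of the best arm, and one application of Jensen's inequality controls the effect of the sliding window. No peeling argument, maximal inequality, or self-normalized concentration inequality is needed. The proof also avoids an unjustified step in the published argument, in which an average of adaptively many samples is treated as Gaussian.**

## I. Introduction

A robot that monitors a changing environment must divide its time between the locations that look most informative and the locations about which its knowledge is stale. The multiarmed bandit (MAB) problem with change points models this tradeoff. For bounded rewards, Garivier and Moulines [2] addressed it by discarding all observations outside a recent time-window. Srivastava, Reverdy, and Leonard [1] combined this idea with the UCL algorithm [3] for Gaussian rewards. Their main result [1, Theorem 1] bounds the expected number of suboptimal selections made by the resulting SW-UCL algorithm.

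The argument in [1] is brief because it takes two steps from [3]. The first is a bound on Gaussian quantiles. The second, in [1, eq. (3)], treats the standardized empirical mean of an arm as a standard normal variable. This is not justified, because the number of samples depends on the samples themselves. The same oversight has been acknowledged for the stationary UCL algorithms [3, Appendix G], [4], and the repair in [4] changes the algorithm by raising its credible limits. The analysis of [2] handles random sample sizes through a self-normalized inequality proved by peeling. However, it requires an exploration constant strictly above the critical value at which the SW-UCL algorithm operates. We know of no earlier complete proof of the theorem as stated.

In this paper, we prove the theorem for the unmodified algorithm without that machinery. As in [1], [2], we cut time into epochs of one window width and set aside the times just after a change. We compare both arms with a level slightly below the best mean, which is a standard device [6, Chapter 8]. Our estimates for the best arm and for the first epoch are those used by Ren and Zhang [5] for stationary problems. The additional idea concerns the samples that an epoch inherits from its predecessor. We collect them in a single statistic, of the type introduced for change detection by Shiryaev [7] and Roberts [8], and use concavity to replace this statistic by its mean.

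In Section II, we describe the problem and record two calculus facts. In Section III, we state and prove the theorem. We conclude in Section IV.

## II. Preliminaries

Throughout, $Z$ is a standard normal variable with density $\varphi$ and distribution function $\Phi$, and $K=\sqrt{2\pi e}$. Note that $0.483<2/K<0.484$.

### A. The Gaussian MAB Problem with Change Points

There are $N\ge2$ arms, and arm $j$ has an unknown deterministic mean $m_j^t$ at time $t\in\{1,\dots,T\}$. Selecting arm $i_t$ yields $m_{i_t}^t$ plus independent $\mathcal N(0,\sigma_s^2)$ noise. The vector of means changes at most $\zeta_T$ times. With $i_t^*$ the best arm at time $t$, define

$$
n_i^T=\sum_{t=1}^T\mathbf 1(i_t=i\ne i_t^*),\qquad
\Delta_{i,\min}=\min\{m^t_{i_t^*}-m_i^t \mid t\le T,\ i_t^*\ne i\}.
$$

We use the usual representation of the noise [6, Section 4.6]. From any deterministic time onward, the noise can be generated by giving each arm an infinite i.i.d. list and reading the next entry whenever that arm is selected. The lists are independent of one another and of the earlier history. We will only evaluate Gaussian probabilities for sums of a *fixed* number of entries.

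### B. Two Facts about the Gaussian Distribution

For $\tau\in\mathbb N$, let $q_\tau=\Phi^{-1}(1-1/(K\tau))$ and

$$
c_\tau=\mathbb E[(Z-q_\tau)^2\mid Z>q_\tau]=1+q_\tau^2-K\tau q_\tau\varphi(q_\tau).
$$

The conditional density of $Z-q_\tau$ is proportional to $e^{-q_\tau y-y^2/2}$ on $y>0$, so $c_\tau$ decreases with $\tau$. We need the following rounded values.

| $\tau$ | 2 | 3 | 4 | 5 | 7 | 10 |
|---|---|---|---|---|---|---|
| $q_\tau$ | 1.1701 | 1.4007 | 1.5507 | 1.6606 | 1.8175 | 1.9739 |
| $c_\tau$ | | 0.364 | | 0.310 | 0.282 | 0.257 |

The quantile bound in the first lemma is due to [3]; we include a short proof.

*Lemma 1 (**Quantiles**):* For an integer $w\ge2$, let $\rho=1.02\sqrt{1+2\log w-\log2-\log\log w}$. Then

(i) $q_w\le\rho$ and $\log w\le 9\rho^2/16$;

(ii) if $w\ge5$, then $\rho\ge16/9$ and $(1-1/w)c_w\le0.26$.

*Proof:* Put $x=2\log w>1$ and $L=1+x-\log x$. Then $L$ increases with $x$, and $\rho^2=1.0404L$. The tangent bound $\log x\le1+x/e^2$ gives $\rho^2\ge0.899x$, and hence $\log w\le9\rho^2/16$.

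Since $\Phi(-\rho)\le\varphi(\rho)/\rho$, we have $q_w\le\rho$ whenever $\varphi(\rho)/\rho\le1/(Kw)$, that is, whenever $\rho^2e^{0.0404L}\ge x$. If $x\le e$, this holds because $L\ge x$. If $x>e$, then $L\ge e$, and it holds because $0.899e^{0.0404e}>1$.

For (ii), note that $\rho>1.78$ at $w=5$. The product $(1-1/w)c_w$ is at most $\frac56c_5$ for $w\le6$, at most $\frac89c_7$ for $7\le w\le9$, and at most $c_{10}$ for $w\ge10$. ■

*Lemma 2 (**A Gaussian sum**):* Let $g(y)=\Phi(h(y))$, where $h(y)=\frac{4}{3\sqrt y}-2\sqrt y$. For $\eta\in\mathbb N$ and $u=\lceil\eta/2\rceil$,

$$
u+\sum_{k\ge u}g(k/\eta)\le\tfrac12+0.838\,\eta .
$$

*Proof:* The function $g$ is decreasing. It is convex on $[\frac12,\infty)$, because $g''\ge0$ is equivalent to

$$
y(4+2y)\ge(\tfrac43-2y)(\tfrac43+2y)^2,
$$

and on this interval the left side is at least $\frac52$ and the right side is at most $\frac13(\frac83)^2<\frac52$. Differentiation verifies that

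$$
\int_y^\infty g=\big(\tfrac{19}{24}-y\big)\Phi(h)+\tfrac{\sqrt y}{2}\varphi(h)+\tfrac18e^{16/3}\,\Phi(-h-4\sqrt y),
$$

where $h=h(y)$. Hence $I:=\int_{1/2}^\infty g<0.1988+0.1263+0.0126<0.338$.

For odd $\eta$, the midpoint inequality for convex functions bounds the sum by $\eta I$. For even $\eta$, we apply it to all terms but the first and obtain the bound $\eta I+g(\frac12)-\frac12g(\frac34)$. This is less than $\eta I+\frac12$, since $g(\frac12)<0.69$ and $g(\frac34)>0.42$. Adding $u$ gives the claim in both cases. ■

## III. Gaussian MAB Problem with Change Points: An Elementary Analysis

We now recall the algorithm and then bound its regret.

### A. The SW-UCL Algorithm

Fix a window width $t_w$. Suppose that the window at time $t$ holds $n$ rewards from arm $j$, with average $\bar m$. For an uncorrelated and uninformative prior, the index of arm $j$ is

$$
Q_j^t=\bar m+\sigma_s\,q_\tau/\sqrt n,\qquad \tau=\min\{t,t_w\},
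$$

with $Q_j^t=+\infty$ if $n=0$. The algorithm selects an arm with the largest index. Depending on whether the current time is counted, the window contains the last $t_w-1$ or the last $t_w$ rewards. Our proof covers both conventions and any tie-breaking rule.

### B. Regret Analysis of the SW-UCL Algorithm

*Theorem 1 (**Suboptimal selections**, [1, Theorem 1]):* With an uncorrelated and uninformative prior, the SW-UCL algorithm has the following properties for each arm $i$:

(i) with $\beta=1.02$,

$$
\mathbb E[n_i^T]\le\Big\lceil\frac T{t_w}\Big\rceil\Big\lceil\frac{4\sigma_s^2\beta^2}{\Delta_{i,\min}^2}(1+2\log t_w-\log2-\log\log t_w)\Big\rceil+\zeta_Tt_w+\frac2K\log t_w+\frac{2T}{Kt_w};
$$

(ii) if $\zeta_T=O(T^\nu)$ with $\nu\in[0,1)$, and $t_w=\lceil\sqrt{T\log T/\zeta_T}\rceil$, then

$$
\mathbb E[n_i^T]=O\big(T^{\frac{1+\nu}2}\sqrt{\log T}\big);
$$

(iii) if $\zeta_T\le\lambda T$ with $\lambda<1$, and $t_w=\lceil\sqrt{-\log\lambda/\lambda}\rceil$, then

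$$
\mathbb E[n_i^T]=O\big(T\sqrt{-\lambda\log\lambda}\big).
$$

In (ii) and (iii), $\zeta_T\ge1$ and $\lambda>0$, respectively, so that the widths are defined.

*Proof:* Rescale so that $\sigma_s=1$, and write $w=t_w$ and $m_*^t=m^t_{i_t^*}$. We may assume that $w\ge2$ and $\Delta_{i,\min}>0$, since otherwise the bound in (i) is infinite. With $\rho$ as in Lemma 1, set

$$
\eta=\lceil4\rho^2/\Delta_{i,\min}^2\rceil,\qquad \Delta=2\rho/\sqrt\eta\le\Delta_{i,\min}.
$$

Call a time $t$ *regular* if $i\ne i_t^*$ and the means are constant on $\{\max\{1,t-w\},\dots,t\}$. Each change violates the second condition at no more than $w$ times, so irregular times contribute at most $\zeta_Tw$ to $n_i^T$.

Divide $\{1,\dots,T\}$ into $\lceil T/w\rceil$ consecutive *epochs* of length $w$, the last possibly shorter. Let $R$ be the number of selections of arm $i$ at the regular times of a given epoch. At most $T/w$ epochs follow the first, so (i) will follow from

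$$
\mathbb E[R]\le\eta+\tfrac2K\log w\ \text{ in the first epoch},\qquad
\mathbb E[R]\le\eta+\tfrac2K\ \text{ in later epochs}. \tag{1}
$$

Fix an epoch, with first time $t_0$, and a margin $\epsilon\in(0,\Delta)$. At each time in the epoch, the window contains all earlier times of the epoch. Define the events

- $D_t$: the time $t$ is regular and $Q^t_{i_t^*}\le m_*^t-\epsilon$;
- $E_k$: the $(k+1)$-th selection of arm $i$ in the epoch occurs at a regular time $t$ with $Q_i^t>m_*^t-\epsilon$.

Selecting arm $i$ requires $Q_i^t\ge Q^t_{i_t^*}$. Also, no arm is repeated before time $3$. Therefore, for any integer $u\ge1$,

$$
\mathbb E[R]\le u+\sum_{k\ge u}\mathbb P[E_k]+\sum_t\mathbb P[D_t], \tag{2}
$$

where the last sum is over the times $t\ge\max\{t_0+1,3\}$ of the epoch.

*Step 1: The best arm.* Start the noise lists at the beginning of the window of time $t$. A union bound over the number $s$ of samples of arm $i_t^*$ gives

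$$
\mathbb P[D_t]\le\sum_{s\ge1}\mathbb P[Z\ge q_\tau+\epsilon\sqrt s]\le\frac{\mathbb E[(Z-q_\tau)^2\mathbf 1(Z>q_\tau)]}{\epsilon^2}=\frac{c_\tau}{K\tau\epsilon^2}. \tag{3}
$$

*Step 2: The suboptimal arm.* Write $\Delta-\epsilon=a+b$ with $a,b>0$. We claim that, for $k\ge1$,

$$
\mathbb P[E_k]\le F(w),\quad\text{where}\quad F(v)=\Phi\Big(\frac1{\sqrt k}\Big(\frac{\rho^2}{4b}+\frac{\log v}{2a}-ak\Big)\Big). \tag{4}
$$

Let $n_t$ be the number of samples of arm $i$ that lie in the window of time $t$ and precede $t_0$, and let $S_t$ be the sum of their noises. Define

$$
M=1+\sum_{t=t_0+1}^{t_0+w-1}e^{2a(S_t-an_t)}.
$$

Each exponential is a product over a deterministic time interval. Its factors equal $e^{2az-2a^2}$ when arm $i$ is selected with noise $z$, and equal $1$ otherwise. Every factor has conditional mean $1$ given the past, so $\mathbb E[M]=w$.

Let $U\sim\mathcal N(0,k)$ be the sum of the first $k$ entries in the list of arm $i$ started at $t_0$. It is independent of $M$. If $E_k$ occurs at time $t$, then the window holds $n=n_t+k$ samples of arm $i$, and

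$$
S_t+U>(a+b)n-\rho\sqrt n\ge an-\frac{\rho^2}{4b}.
$$

Since $S_t-an_t\le(\log M)/(2a)$, it follows that

$$
U>ak-\frac{\rho^2}{4b}-\frac{\log M}{2a}.
$$

Thus $\mathbb P[E_k]\le\mathbb E[F(M)]$. Write $F(v)=\Phi(\xi)$ and $\mu=2a\sqrt k$. Then

$$
F''(v)=-\frac{(\xi+\mu)\varphi(\xi)}{(\mu v)^2},
$$

and $\xi\ge-\mu/2$ for $v\ge1$. So $F$ is concave on $[1,\infty)$, and Jensen's inequality gives (4).

It remains to substitute into (2). We assume $w\ge5$ in Steps 3 and 4.

*Step 3: Later epochs.* Take $u=\lceil\eta/2\rceil$ and

$$
\epsilon=\frac{2}{3\sqrt\eta},\qquad b=\frac{\rho}{2\sqrt\eta},\qquad a=\frac{3\rho/2-2/3}{\sqrt\eta}.
$$

By Lemma 1, $a\ge9\rho/(8\sqrt\eta)$ and $(\log w)/(2a)\le\rho\sqrt\eta/4$. For $y=k/\eta\ge\frac12$, inequality (4) then gives

$$
\mathbb P[E_k]\le\Phi\Big(\frac{3\rho(1-2y)}{4\sqrt y}+\frac23\sqrt y\Big)\le g(y),
$$

where the last step replaces $\rho$ by its lower bound $16/9$. By (3) and Lemma 1, the last sum in (2) is at most $0.26/(K\epsilon^2)<0.142\eta$. Lemma 2 now yields

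$$
\mathbb E[R]\le\tfrac12+0.98\,\eta\le\eta+0.48<\eta+\tfrac2K .
$$

*Step 4: The first epoch.* Take $u=1$ and $\epsilon=\Delta/4$. No samples are inherited, so

$$
\sum_{k\ge1}\mathbb P[E_k]\le\sum_{k\ge1}\mathbb P\big[Z+\rho\ge\tfrac34\Delta\sqrt k\big]\le\frac{\mathbb E[(Z+\rho)^2]}{(3\Delta/4)^2}=\frac{4(\rho^2+1)}{9\rho^2}\,\eta .
$$

By (3) and $c_3<\frac12$, the last sum in (2) is at most $\eta\log(w/2)/(2\rho^2)$. Lemma 1 gives

$$
\mathbb E[R]\le1+\eta\Big(\frac49+\frac9{32}+\frac{4/9-(\log2)/2}{\rho^2}\Big)\le1+0.76\,\eta\le\eta+0.76<\eta+\tfrac2K\log5 .
$$

*Step 5: Widths $w\le4$.* Here a direct union bound suffices. At most $\eta$ selections of arm $i$ in an epoch are made with fewer than $\eta$ of its samples in the window. Any other selection at a regular time $t$ is made with $n\ge\eta$ samples of arm $i$ and $s\ge1$ samples of arm $i_t^*$, where $n+s\le\tau\le4$.

Since $\Delta\ge2q_\tau/\sqrt n$, the noise average of arm $i$ must then exceed that of arm $i_t^*$ by at least $q_\tau(1/\sqrt n+1/\sqrt s)$. For fixed $(n,s)$, this has probability

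$$
\Phi\Big(-q_\tau\frac{\sqrt n+\sqrt s}{\sqrt{n+s}}\Big)\le\Phi(-1.366\,q_\tau).
$$

There are at most $\binom\tau2$ pairs. For $\tau=2,3,4$, the total probability is below $0.06$, $0.09$, and $0.11$, respectively, and hence below $2/(K\tau)$. Summing over the times $t\ge2$ of the epoch gives (1). The proof of (i) is complete.

*Step 6: The rates.* For $2\le w\le T$, statement (i) implies

$$
\mathbb E[n_i^T]\le C\,\frac{T\log w}{w}+\zeta_Tw, \tag{5}
$$

where $C$ depends only on $\Delta_{i,\min}/\sigma_s$. In (ii), we have $2\le w\le T$ for large $T$, and both terms of (5) are $O(\sqrt{\zeta_TT\log T})$.

In (iii) with $\lambda\le\frac12$, we have $2\le w\le2\sqrt{-\log\lambda/\lambda}\le\lambda^{-2}$. For $T\ge w$, both terms of (5) are therefore $O(T\sqrt{-\lambda\log\lambda})$, uniformly in $\lambda$. For fixed $\lambda>\frac12$, the bound $n_i^T\le T$ suffices. ■

Inequality (4) isolates the effect of the sliding window on the suboptimal arm. However the samples of the preceding epoch were chosen, they cost no more than a deterministic head start of $(\log t_w)/(2a)$ for a Gaussian random walk with drift $-a$. The numerical estimates serve only to recover the particular constants in (i).

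## IV. Conclusions

We proved the regret bound of [1] for the SW-UCL algorithm, with no change to the algorithm or to the constants. The random sample sizes were handled by a union bound for the best arm and by Jensen's inequality for the suboptimal arm.

Two questions remain outside the scope of this paper. The analysis of the block SW-UCL algorithm [1, Theorem 2] relies on the same Gaussian step as [1, eq. (3)], and it would be useful to adapt (4) to block allocations. It would also be useful to treat correlated priors, for which the index of an arm depends on the samples of the other arms.
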